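\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}

\title{On Minimax and Adaptive Partitioning Classification\\
under Combined Margin and Density Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classification of $d$ dimensional inputs of intrinsic dimension $d_a$ under a Lipschitz condition, a margin condition with exponent $\gamma$, and the combined margin and density condition of Cs\'aji, Gy\"orfi, Tam\'as and Walk with exponent $\kappa$. For the partitioning rule, those authors obtained the rate $n^{-(1+\min\{1,\gamma,\kappa\})/(2+d_a)}$. We determine the minimax rate, which is strictly faster unless $\gamma=\kappa\le1$. A partitioning rule without tuning parameters attains it, with no logarithmic factor and with a constant independent of the number of classes $M$. We also disprove their conjecture that the combined condition can be checked on the density itself. Under $\alpha$-local differential privacy, $\alpha\le1$, we determine the minimax rate jointly in $n$, $\alpha$ and $M$; the effective sample size is $n\alpha^2/\log M$. A two-round mechanism attains this rate without knowing $\gamma$, $\kappa$ or $d_a$. In the binary case, adaptation without interaction costs exactly one logarithmic factor in the effective sample size.
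\end{abstract}

\section{Introduction}

A majority vote within the cells of a partition is one of the simplest ways to classify \citep{DGL}. It needs only cell counts, so it remains usable when each data holder must randomise their record before releasing it. This requirement is formalised by \emph{local differential privacy} (LDP), see \citet{DJW} and \citet{BB}.

The accuracy of the vote depends on how much probability lies near the decision boundary, and on how thinly it is spread. Under the Lipschitz and margin conditions, \citet{KK} bounded the excess risk of the partitioning rule by $O(n^{-(1+\gamma)/(3+\gamma+d)})$. With the \emph{strong density assumption} (SDA) they obtained $O(n^{-(1+\gamma)/(2+d)})$. \citet{AT} proved that the second rate is optimal. They also showed that without a density lower bound the optimal rate is $n^{-(1+\gamma)/(2+\gamma+d)}$, and attained it by empirical risk minimisation over a net. Under LDP and the SDA, the minimax rate is $(n\alpha^2)^{-(1+\gamma)/(2+2d)}$ \citep{BB}.

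\citet{CGTW} replaced the SDA by a \emph{combined margin and density condition} and proved upper bounds for observable and privatised data. Their rates match known lower bounds when they reduce to the SDA rates. Their bandwidths require the intrinsic dimension, and their multi-class bounds contain a factor $M^2$.

We improve these results in four ways. First, we find the optimal rate under the combined condition and prove the matching lower bound. Second, we attain it without knowing any parameter of the class. Third, we find the true dependence on $M$: there is none for observable data, while under LDP the sample size is divided by $\log M$. Fourth, we show that private adaptation is free with two rounds and costs a logarithm with one.

Several earlier works are close to ours. Nearest neighbour rules were analysed without the SDA by \citet{CD}, \citet{GKM} and \citet{ZL}, and adaptive dyadic partitions by \citet{BCDD}. \citet{GKW} give public and private upper bounds for a Voronoi partitioning rule under a smoothness condition that depends on the input distribution. None of these results concerns the combined condition. Choosing a neighbourhood by balancing its diameter against its sample count is a known device in regression, see \citet{Kp}. Our lower bounds adapt the hypercube of \citet{AT} and use a contraction inequality of the type proved by \citet{DJW}. A logarithmic dependence on the alphabet size is known for private frequency estimation \citep{BS}, and a logarithmic cost of adaptation for private density estimation \citep{CCV}. Geometric privacy budgets on trees appear in \citet{CPSSY}, and \citet{MY} build private classification trees with the help of public data.

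Section \ref{s:obs} treats observable data, first with two classes and then with several. Section \ref{s:priv} treats privatised data, and Section \ref{s:disc} discusses the scope of the results. All proofs are in the Appendix.

\section{Optimal partitioning classification from observable data}\label{s:obs}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X\in(0,1]^d$ has distribution $\mu$ and $Y\in\{-1,1\}$. Put
\[
m(x)=\E[Y\mid X=x],\qquad \Delta(x)=|m(x)|,\qquad L(D)=\PP\{D(X)\ne Y\},\qquad L^*=\min_D L(D).
\]
Let $\cP_h$ consist of the cubes $h(z+(0,1]^d)$, $z\in\mathbb Z^d$, and let $A_h(x)$ be the cell containing $x$. The \emph{partitioning rule} $D_{n,h}(x)$ returns the most frequent label in $A_h(x)$. Ties are always broken in a fixed way. Set $\cH=\{1,1/2,1/4,\dots\}$. A \emph{dyadic cube} is a cell $A\subseteq(0,1]^d$ of some $\cP_h$ with $h\in\cH$, and $h_A$ denotes its side length.

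Fix $d_a\in\{1,\dots,d\}$, $C>0$, $K\ge1$, $\gamma,\kappa\ge0$ and $s\in\{1/2,1\}$. Write $f_h(x)=\mu(A_h(x))/h^{d_a}$. We use the following \emph{Lipschitz}, \emph{dimension}, \emph{margin} and \emph{combined} conditions:
\begin{gather}
|m(x)-m(z)|\le C\|x-z\|_\infty,\label{lip}\\
\#\{A\in\cP_h:\mu(A)>0\}\le Kh^{-d_a},\label{dim}\\
\mu\{0<\Delta\le t\}\le Kt^\gamma\quad\text{for all }t>0,\label{mar}\\
G_h(t):=\int\I_{\{0<f_h^s\Delta\le t\}}f_h^{-s}\,d\mu\le Kt^\kappa\quad\text{for all }t>0.\label{com}
\end{gather}
Let $\cF_s(\gamma,\kappa)$ be the class of distributions satisfying these conditions for all $h\in\cH$. We take $s=1/2$ for observable data and $s=1$ for privatised data. The constants $c,c',N_0>0$, and those implicit in $O(\cdot)$ and $\lesssim$, depend only on $C,K,d,\gamma,\kappa$. The threshold $K_0$ below depends only on $C,d,\gamma,\kappa$.

Condition (\ref{com}) is due to \citet{CGTW}, who write $\gamma_1$ for $\kappa$ when $s=1/2$, and $\gamma_2$ when $s=1$. They take a bounded $X$ with $\mu=\mu_a+\mu'$, where $\mu_a$ has a density on a $d_a$ dimensional subspace and $\mu'$ has finite support. They impose (\ref{lip}) and (\ref{mar}), and they impose (\ref{com}) on $\mu_a$ for all real $h$ below some $h^*$. We normalise $f_h$ by $h^{d_a}$, as their proofs do. Their Theorem 2.2 states that
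\begin{equation}\label{old}
\E L(D_{n,h})-L^*=O(h^{1+\gamma})+O\big((nh^{d_a})^{-(1+\min\{1,\gamma,\kappa\})/2}\big),
\end{equation}
from which they derive the rate
\begin{equation}\label{oldrate}
n^{-(1+\min\{1,\gamma,\kappa\})/(2+d_a)}.
\end{equation}
Two of their examples, both on $[-1,1]$, will serve for comparison.

\begin{example}\label{ex1}
Let $m(x)=x$, with density proportional to $|x|^\delta$, $\delta>0$. Then $\gamma=1+\delta$. We have $\kappa=1$ for $s=1/2$, and $\kappa=1/(1+\delta)$ for $s=1$.
\end{example}

\begin{example}\label{ex2}
Let $m(x)=x|x|$, with density $|x|$. Then $\gamma=1$. We have $\kappa=3/5$ for $s=1/2$, and $\kappa=1/3$ for $s=1$.
\end{example}

The first lemma, proved in Appendix \ref{a:eff}, shows that the two exponents constrain each other and that our setting covers theirs.

\begin{lemma}\label{l:eff}
\begin{enumerate}
\item[(i)] Condition (\ref{com}) for $h=1$ is the margin condition with exponent $\kappa$.
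\item[(ii)] For $s=1/2$, conditions (\ref{dim}) and (\ref{mar}) imply (\ref{com}) with exponent $\gamma/(2+\gamma)$ and constant $2K$.
\item[(iii)] Under the assumptions of \citet{CGTW}, $\mu$ itself satisfies (\ref{com}) for some $K$ and all small real $h$. After rescaling and translation, the distribution belongs to $\cF_s(\gamma,\kappa)$ for some $C$ and $K$.
\end{enumerate}
\end{lemma}

The effective exponents are therefore
\[
\bar\gamma=\max\{\gamma,\kappa\},\qquad
\bar\kappa=\begin{cases}\max\{\kappa,\gamma/(2+\gamma)\},&s=1/2,\\ \kappa,&s=1,\end{cases}
\]
and we define
\begin{equation}\label{rho}
\rho_s=\Big(\frac{2}{1+\bar\kappa}+\frac{2s\,d_a}{1+\bar\gamma}\Big)^{-1},
\qquad
v_s=\bar\gamma-\frac{\bar\gamma-\bar\kappa}{s(1+\bar\kappa)}.
\end{equation}
One has $0\le v_s\le\bar\gamma$. Moreover, $v_{1/2}=(\bar\gamma(\bar\kappa-1)+2\bar\kappa)/(1+\bar\kappa)$, which is at most $1$ when $\kappa\le1$.

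To avoid choosing a bandwidth, let $S(A)$ be the number of $X_i$ in $A$. The \emph{adaptive partitioning rule} $\widehat D_n(x)$ returns the most frequent label in the smallest dyadic cube $A\ni x$ with
\begin{equation}\label{test}
S(A)\,h_A^2\ge1.
\end{equation}
The unit cube passes this test and no cube with $h_A<n^{-1/2}$ does, so the rule is well defined. The next bound is proved in Appendix \ref{a:up}.

\begin{theorem}\label{t:up}
Let $h>0$. Assume (\ref{lip}) and (\ref{mar}), and assume (\ref{com}) with $s=1/2$ for this one value of $h$. Then, even if $X$ is unbounded,
\[
\E L(D_{n,h})-L^*=O(h^{1+\gamma})+O\big((nh^{d_a})^{-(1+\kappa)/2}\big).
\]
If $X\in(0,1]^d$ and $h\in\cH$, then $\widehat D_n$ satisfies the same bound.
\end{theorem}

The proof bounds all moments of the loss at a fixed point and then integrates over that point. It uses no normal approximation, whose remainder caused the cap at $1$ in (\ref{old}). Our main result, proved in Appendix \ref{a:main}, shows that the resulting rate is optimal.

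\begin{theorem}\label{t:main}
Let $s=1/2$, $\rho=\rho_{1/2}$ and $\cF=\cF_{1/2}(\gamma,\kappa)$.
\begin{enumerate}
\item[(a)] For all $n\ge1$,
\[
\sup_{\cF}\big(\E L(\widehat D_n)-L^*\big)\le c\,n^{-\rho}.
\]
The same holds for $D_{n,h}$ with $h\in\cH$ and $h\le n^{-\rho/(1+\bar\gamma)}<2h$.
\item[(b)] If $v_{1/2}\le d_a$ and $K\ge K_0$, then every classifier $D_n$ satisfies
\[
\sup_{\cF}\big(\E L(D_n)-L^*\big)\ge c'\,n^{-\rho}.
\]
If $\kappa\le1$, then $v_{1/2}\le d_a$ is automatic. In that case the bound already holds over the members of $\cF$ that have a density on a $d_a$ dimensional affine subspace and satisfy (\ref{com}) for every real $h\in(0,1]$.
\item[(c)] If $v_{1/2}>d_a$, then for a fixed $h$ the excess risk of $D_{n,h}$ is $O(e^{-cn})$, uniformly over $\cF$.
\end{enumerate}
\end{theorem}

The rate $n^{-\rho}$ is strictly faster than (\ref{oldrate}) unless $\gamma=\kappa\le1$. The exponent rises from $2/3$ to $(2+\delta)/(3+\delta)$ in Example \ref{ex1}, and from $8/15$ to $4/7$ in Example \ref{ex2}. For $\kappa=\gamma$ we recover the SDA exponent $(1+\gamma)/(2+d_a)$. With no combined condition we get $(1+\gamma)/(2+\gamma+d_a)$, so the plain partitioning rule attains the second rate of \citet{AT}.

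In the range $\gamma/(2+\gamma)\le\kappa\le\min\{1,\gamma\}$, the upper rate could also be extracted from (\ref{old}) by using a bandwidth that depends on $\gamma$, $\kappa$ and $d_a$. There the new statements are optimality and adaptivity. Outside that range, no bandwidth in (\ref{old}), applied with the given exponents, yields $n^{-\rho}$.

\citet{CGTW} conjectured that (\ref{com}), with $s=1/2$, follows from the same inequality with the density $f$ in place of $f_h$. This fails for every positive exponent, as we show in Appendix \ref{a:conj}.

\begin{proposition}\label{p:conj}
For every $\gamma>0$ there are a density $f$ on $(0,1]$ and a Lipschitz function $m$ such that
\[
\int\I_{\{0<\sqrt f\,|m|\le t\}}\sqrt f\,dx\le c\,t^\gamma\quad\text{for all }t>0,
\]
while for $s=1/2$, every $\kappa>\gamma/(2+\gamma)$ and every $K$, condition (\ref{com}) fails for arbitrarily small $h\in\cH$.
\end{proposition}

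We now let $Y\in\{1,\dots,M\}$ and put
\[
P_k(x)=\PP\{Y=k\mid X=x\},\qquad r(x,k)=\max_lP_l(x)-P_k(x).
\]
Let $\Delta(x)$ be the smallest positive value of $r(x,\cdot)$, and let $\Delta(x)=0$ if there is none. We define $\cF_s(\gamma,\kappa)$ with this $\Delta$ and impose (\ref{lip}) on each $P_k$.

When the Bayes label is unique, $\Delta$ is the gap between the two largest probabilities, which is the quantity used by \citet{CGTW}. With ties that gap is not enough. Splitting every class into two equally likely copies makes it vanish identically and leaves the problem equally hard.

\begin{theorem}\label{t:multi}
Theorems \ref{t:up} and \ref{t:main} hold for every $M\ge2$, with constants independent of $M$.
\end{theorem}

This removes the factor $M^2$ from Theorem 2.3 of \citet{CGTW}. The reason is that the vector of class frequencies concentrates in the Euclidean norm at a rate that does not involve $M$. The proofs in the Appendix are written for general $M$.

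\section{Optimal partitioning classification under local differential privacy}\label{s:priv}

Individual $i$ now releases only a variable $Z_i$, drawn from $Q_i(\cdot\mid X_i,Y_i,Z_1,\dots,Z_{i-1})$ on a standard Borel space. The mechanism is \emph{$\alpha$-LDP} if changing $(X_i,Y_i)$ changes the conditional probability of any event by a factor of at most $e^\alpha$. It is \emph{non-interactive} if $Q_i$ ignores the earlier reports. Throughout, $0<\alpha\le1$, $s=1$, and
\[
N=\frac{n\alpha^2}{\log_2M}.
\]
The variables $\zeta$ below are independent with density $e^{-|z|}/2$. If a vector computed from one record has $\ell_1$ norm at most $b$, then adding $(2b/\alpha)\zeta$ to each coordinate is $\alpha$-LDP, by the triangle inequality.

In the mechanism of \citet{CGTW}, which follows \citet{BB}, individual $i$ reports
\begin{equation}\label{mech}
Z_{i,A,k}=\I_{\{X_i\in A,Y_i=k\}}+(2/\alpha)\zeta_{i,A,k},\qquad A\in\cP_h,\quad k\le M.
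\end{equation}
The rule $\widetilde D_{n,h}(x)$ maximises $\sum_iZ_{i,A_h(x),k}$ over $k$. The following theorem is proved in Appendix \ref{a:priv}.

\begin{theorem}\label{t:priv}
Let $\rho=\rho_1$, $\cF=\cF_1(\gamma,\kappa)$ and $N\ge N_0$.
\begin{enumerate}
\item[(a)] For $h\in\cH$, uniformly over $\cF$,
\[
\E L(\widetilde D_{n,h})-L^*=O(h^{1+\bar\gamma})+O\big((Nh^{2d_a})^{-(1+\kappa)/2}\big).
\]
This is $O(N^{-\rho})$ if $h\le N^{-\rho/(1+\bar\gamma)}<2h$.
\item[(b)] If $v_1\le d_a$ and $K\ge K_0$, then for every $\alpha$-LDP mechanism and every classifier $D_n$ based on its output,
\[
\sup_{\cF}\big(\E L(D_n)-L^*\big)\ge c'N^{-\rho}.
\]
\item[(c)] If $v_1>d_a$, then for a fixed $h$ the excess risk of $\widetilde D_{n,h}$ is $O(e^{-cN})$, uniformly over $\cF$.
\end{enumerate}
\end{theorem}

\citet{CGTW} state the exponent $(1+\min\{\gamma,\kappa\})/(2+2d_a)$, and $\rho_1$ exceeds it whenever $\gamma\ne\kappa$. The exponent rises from $(2+\delta)/(4+4\delta)$ to $1/2$ in Example \ref{ex1}, and from $1/3$ to $2/5$ in Example \ref{ex2}. Their factor $M^2$ becomes $(\log M)^{\rho_1}$, which is sharp by (b). For $d_a=d$, the case $\kappa=\gamma$ gives the exponent of \citet{BB}. The case $\kappa=0$ gives the exponent in the upper bound of \citet{GKW}.

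The bandwidth in (a) must be fixed before anyone reports, although it depends on unknown parameters. The following \emph{two-round mechanism} avoids this. Put $\tau=N^{-1/2}$ and $J=\lfloor\log_2(1/\tau)\rfloor$.

In the first round, each individual $i\le\lfloor n/2\rfloor$ reports
\[
j^{-2}\I_{\{X_i\in A\}}+(4/\alpha)\zeta_{i,A}
\]
for every dyadic cube $A$ of side $2^{-j}$, $1\le j\le J$. Let $\tilde\mu(A)$ be $j^2$ times the average report. Grow a tree $\cT$ from the unit cube, including a child $A$ of an included cube whenever $h_A\ge2^{-J}$ and $\tilde\mu(A)h_A\ge\tau$. For $A\in\cT$, define
\[
w(A)=\min\{h_B:B\in\cT,\ B\subseteq A\}/h_A.
\]
In the second round, each remaining individual reports
\[
w(A)\I_{\{X_i\in A,Y_i=k\}}+(4/\alpha)\zeta_{i,A,k},\qquad A\in\cT,\quad k\le M.
\]
Let $\widehat A(x)$ be the smallest cube of $\cT$ containing $x$. We predict the label with the largest average report for $\widehat A(x)$.

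Both rounds are $\alpha$-LDP. Indeed, $\sum_jj^{-2}\le2$, and for every $x$,
\[
\sum_{A\in\cT:\,x\in A}w(A)\le\sum_{A\in\cT:\,x\in A}h_{\widehat A(x)}/h_A\le2.
\]
A small weight does no harm, because a cube with a deep descendant must have a large mass.

There is also a \emph{one-round variant}. Take $\tau=(N/\log N)^{-1/2}$, define $J$ from $\tau$ as before, and let the first half report as above. Split the second half into $J+1$ groups of equal size, discarding any remainder. Group $j\in\{0,\dots,J\}$ uses (\ref{mech}) with $h=2^{-j}$. The statistician builds $\cT$ afterwards and predicts from the group that reported on $\widehat A(x)$. Our last theorem is proved in Appendix \ref{a:adapt}.

\begin{theorem}\label{t:adapt}
Let $N\ge N_0$.
\begin{enumerate}
\item[(a)] On every class $\cF_1(\gamma,\kappa)$, the two-round mechanism has excess risk $O(N^{-\rho_1})$, and the one-round variant has excess risk $O((N/\log N)^{-\rho_1})$.
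\item[(b)] Let $M=2$ and $\gamma>0$. Let $I\subseteq[0,\gamma]$ be a closed interval of positive length such that $v_1\le d_a$ for all $\kappa\in I$, and let $K\ge K_0$. For every non-interactive $\alpha$-LDP mechanism there is a set of $\kappa\in I$, of Lebesgue measure at least $|I|/2$, on which
\[
\inf_{D_n}\sup_{\cF_1(\gamma,\kappa)}\big(\E L(D_n)-L^*\big)\ge c'(N/\log N)^{-\rho_1}.
\]
Here the constants depend on $I$ in place of $\kappa$.
\end{enumerate}
\end{theorem}

In (b) the classifier may know $\kappa$. The loss comes from fixing the mechanism without knowing it.

\section{Discussion}\label{s:disc}

The single formula (\ref{rho}) gives the minimax exponent for both observable and privatised data, except in a degenerate range where the risk is exponentially small. Partitioning rules attain it. Privacy doubles the dimension term, introduces $\log M$, and makes interaction necessary for adaptation without loss.

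The results are limited to Lipschitz smoothness and, in Section \ref{s:priv}, to $\alpha\le1$. The lower bounds require a sufficiently large $K$. For $s=1$, and for $s=1/2$ with $\kappa>1$, they concern the class in which (\ref{com}) is imposed at dyadic bandwidths. This restriction is natural for $s=1$. If all real $h$ are allowed, a cell that barely overlaps the support in a region where $\Delta>0$ contributes $h^{d_a}$ to $G_h(t)$ for arbitrarily small $t$. That would exclude even Examples \ref{ex1} and \ref{ex2} for every $\kappa>0$.

\begin{thebibliography}{99}\small
\bibitem[Audibert and Tsybakov(2007)]{AT} J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Ann. Statist.}, 35:608--633, 2007.
\bibitem[Bassily and Smith(2015)]{BS} R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. \emph{STOC}, 2015.
\bibitem[Berrett and Butucea(2019)]{BB} T. Berrett and C. Butucea. Classification under local differential privacy. arXiv:1912.04629, 2019.
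\bibitem[Binev et al.(2014)]{BCDD} P. Binev, A. Cohen, W. Dahmen and R. DeVore. Classification algorithms using adaptive partitioning. \emph{Ann. Statist.}, 42, 2014.
\bibitem[Cai et al.(2025)]{CCV} T. T. Cai, A. Chakraborty and L. Vuursteen. The cost of adaptation under differential privacy: optimal adaptive federated density estimation. arXiv:2512.14337, 2025.
\bibitem[Chaudhuri and Dasgupta(2014)]{CD} K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. \emph{NeurIPS}, 2014.
\bibitem[Cormode et al.(2012)]{CPSSY} G. Cormode, C. Procopiuc, D. Srivastava, E. Shen and T. Yu. Differentially private spatial decompositions. \emph{ICDE}, 2012.
\bibitem[Cs\'aji et al.(2023)]{CGTW} B. Cs. Cs\'aji, L. Gy\"orfi, A. Tam\'as and H. Walk. On rate-optimal partitioning classification from observable and from privatised data. arXiv:2312.14889, 2023. Numbering refers to the version accepted in \emph{Trans. Mach. Learn. Res.}
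\bibitem[Devroye et al.(1996)]{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem[Duchi et al.(2018)]{DJW} J. C. Duchi, M. I. Jordan and M. J. Wainwright. Minimax optimal procedures for locally private estimation. \emph{J. Amer. Statist. Assoc.}, 113:182--201, 2018.
\bibitem[Gadat et al.(2014)]{GKM} S. Gadat, T. Klein and C. Marteau. Classification with the nearest neighbor rule in general finite dimensional spaces: necessary and sufficient conditions. arXiv:1411.0894, 2014.
\bibitem[Gy\"orfi et al.(2026)]{GKW} L. Gy\"orfi, M. Kroll and H. Walk. On public and private binary classification with metric space valued predictors. arXiv:2605.31184, 2026.
\bibitem[Kohler and Krzy\.zak(2007)]{KK} M. Kohler and A. Krzy\.zak. On the rate of convergence of local averaging plug-in classification rules under a margin condition. \emph{IEEE Trans. Inform. Theory}, 53:1735--1742, 2007.
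\bibitem[Kpotufe(2011)]{Kp} S. Kpotufe. $k$-NN regression adapts to local intrinsic dimension. \emph{NeurIPS}, 2011.
\bibitem[Ma and Yang(2024)]{MY} Y. Ma and H. Yang. Optimal locally private nonparametric classification with public data. \emph{J. Mach. Learn. Res.}, 25(167):1--62, 2024.
\bibitem[Zhao and Lai(2019)]{ZL} P. Zhao and L. Lai. Minimax rate optimal adaptive nearest neighbor classification and regression. arXiv:1910.10513, 2019.
\end{thebibliography}

\appendix
\section{Proofs}

The binary problem is the case $M=2$, with $P_{\pm1}=(1\pm m)/2$. For every rule $D$,
\[
L(D)-L^*=\int r(x,D(x))\,\mu(dx).
\]

\subsection{Proof of Lemma \ref{l:eff}}\label{a:eff}

\begin{proof}
(i) We have $f_1=1$ on $(0,1]^d$.

(ii) A cell contributes at most $h^{d_a}\sqrt{f_h}$ to $G_h(t)$. By (\ref{dim}), the cells with $\sqrt{f_h}\le u$ contribute at most $Ku$ in total. By (\ref{mar}), the others contribute at most $Ku^{-1}(t/u)^\gamma$. Take $u=t^{\gamma/(2+\gamma)}$.

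(iii) Fix $h_0<h^*$. The histogram density of $\mu_a$ at this bandwidth is at most $h_0^{-d_a}$. Hence (\ref{com}) for $\mu_a$ bounds $\mu_a\{0<\Delta\le t\}$ by a multiple of $t^\kappa$. Since $\Delta$ takes finitely many values on the atoms, $\mu\{0<\Delta\le t\}\le K't^\kappa$ for some $K'$ and all $t>0$.

Consequently, the cells with $f_h\ge u$ contribute at most $K'u^{-s(1+\kappa)}t^\kappa$ to $G_h(t)$. For $h\le1$ this covers all cells containing an atom, with $u$ the smallest mass of an atom. On the other cells $\mu=\mu_a$. This proves the first claim.

For large $j$, the map $x\mapsto2^{-j}x+(1/2,\dots,1/2)$ sends the support into $(0,1]^d$ and sends fine dyadic grids to dyadic grids. For the finitely many remaining $h\in\cH$, $f_h$ is bounded away from zero $\mu$-a.e., so the preceding bound applies. Finally, a bounded subset of a $d_a$ dimensional subspace, together with a finite set, satisfies (\ref{dim}).
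\end{proof}

\subsection{Proof of Theorem \ref{t:up} for $M$ classes}\label{a:up}

Call a random variable $\xi\ge0$ \emph{light} if $\E\xi^q\le c_q$ for every $q\ge1$, where $c_q$ does not depend on $n,\alpha,M,h,x$ or the distribution. Sums and products of a bounded number of light variables are light, whatever their dependence.

\begin{lemma}\label{l:int}
Assume (\ref{mar}), and (\ref{com}) at the bandwidth $h$. Let $\tau>0$. Suppose that for $\mu$-almost every $x$ a random rule $D$ satisfies
\[
r(x,D(x))\le\xi_x\big(h+\tau\mu(A_h(x))^{-s}\big)
\]
with $\xi_x$ light. Then $\E L(D)-L^*\lesssim h^{1+\gamma}+(\tau h^{-sd_a})^{1+\kappa}$.
\end{lemma}

\begin{proof}
Put $\delta=\tau h^{-sd_a}$, $a=\max\{h,\delta f_h^{-s}\}$, $R=r(x,D(x))$ and $q=1+2\max\{\gamma,\kappa\}$. If $\Delta(x)=0$, then $R=0$. Otherwise $R\in\{0\}\cup[\Delta,1]$, and so
\begin{align*}
\E R&\le\min\{\E R,\Delta^{-q}\E R^{q+1}\}\lesssim a\min\{1,(a/\Delta)^q\}\\
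&\le h\min\{1,(h/\Delta)^q\}+\delta f_h^{-s}\min\{1,(\delta/(f_h^s\Delta))^q\}.
\end{align*}
Use the identity $\min\{1,(t/u)^q\}=\int_0^1\I_{\{u\le ty^{-1/q}\}}dy$ and integrate over $\{\Delta>0\}$. By (\ref{mar}) and (\ref{com}), the integral of the last line is at most
\[
Kh^{1+\gamma}\int_0^1y^{-\gamma/q}dy+K\delta^{1+\kappa}\int_0^1y^{-\kappa/q}dy
\le2K(h^{1+\gamma}+\delta^{1+\kappa}).\qedhere
\]
\end{proof}

Let $V_1,\dots,V_\ell$ be independent vectors in $\mathbb R^M$, each equal to zero or to a standard basis vector. Put $W=\ell^{-1/2}\|\sum_i(V_i-\E V_i)\|_2$. Then $\E W^2\le1$, and changing one $V_i$ changes $W$ by at most $\sqrt{2/\ell}$. McDiarmid's inequality gives
\begin{equation}\label{mcd}
\PP\{W>1+u\}\le e^{-u^2},\qquad u>0.
\end{equation}

\begin{proof}[Proof of the theorem]
Fix $x$ with $p=\mu(A_h(x))>0$. Let $A\ni x$ be a cube with $S(A)\ge1$, chosen using only $X_1,\dots,X_n$. Apply (\ref{mcd}) conditionally on these inputs. The frequency of each class $k$ in $A$ is within $Ch_A+WS(A)^{-1/2}$ of $P_k(x)$, with $W$ light. The majority label $\hat k$ therefore satisfies
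\begin{equation}\label{vote}
r(x,\hat k)\le2Ch_A+2WS(A)^{-1/2}.
\end{equation}

Let $\hat h$ be the side of the cube used by $\widehat D_n(x)$. By (\ref{test}) and (\ref{vote}), $r(x,\widehat D_n(x))\le(2C+2W)\hat h$. If $\hat h>h$, then $A_{\hat h/2}(x)$ contains $A_h(x)$ and fails (\ref{test}). Hence
\[
\hat h\le\max\{h,\,2S(A_h(x))^{-1/2}\}.
\]
On the event $E=\{S(A_h(x))\ge np/2\}$, the loss of either rule is thus at most a light variable times $h+(np)^{-1/2}$.

Off $E$, the loss is at most $1=\xi(np)^{-1/2}$, where $\xi=\sqrt{np}\,\I_{E^c}$. Chernoff's bound gives $\PP(E^c)\le e^{-np/8}$. Hence $\PP\{\xi>u\}\le e^{-u^2/8}$, and $\xi$ is light. Apply Lemma \ref{l:int} with $s=1/2$ and $\tau=n^{-1/2}$.
\end{proof}

\subsection{Proof of Theorems \ref{t:main} and \ref{t:multi}}\label{a:main}

From here on, except in Appendix \ref{a:conj}, we write $\gamma,\kappa,\rho,v$ for $\bar\gamma,\bar\kappa,\rho_s,v_s$. By Lemma \ref{l:eff}, every member of the class satisfies (\ref{mar}) and (\ref{com}) with these exponents and the constant $2K$.

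\begin{proof}[Proof of (a)]
By (\ref{rho}), if $h$ is of order $n^{-\rho/(1+\gamma)}$, then $h^{1+\gamma}$ and $(nh^{2sd_a})^{-(1+\kappa)/2}$ are both of order $n^{-\rho}$. Apply Theorem \ref{t:up}.
\end{proof}

\begin{proof}[Proof of (b)]
We give the construction for both values of $s$. We may assume $d=d_a$, since coordinates equal to $1$ can be appended.

\emph{The family.} Let $\eta\in\cH$, $\eta\le1/2$, and set
\[
b=\gamma-v\ge0,\qquad\varphi=\eta^b,\qquad\varepsilon=\min\{C,1\}\,\eta/16.
\]
Definition (\ref{rho}) gives the identities
\begin{equation}\label{id}
\eta^\gamma\varphi^{-s}=(\varphi^s\eta)^\kappa,\qquad 2s(b+d)+2=(1+\gamma)/\rho.
\end{equation}
Let $\cA$ be any set of $\lceil2^{-d}\eta^{v-d}\rceil$ cells of $\cP_\eta$ inside $(0,1/2]^d$. There are enough such cells because $v\ge0$. Also $|\cA|\le2\eta^{v-d}$, because $v\le d$. A cell $A=z+\eta(0,1]^d$ contains the cubes
\[
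B_A^+=z+\eta(1/8,1/4]^d,\qquad B_A^-=z+\eta(3/8,1/2]^d,
\]
which we call \emph{sites} when $A\in\cA$. Give $\mu$ the density $\varphi$ on the sites. Each site has mass $p=\varphi(\eta/8)^d$, and their total mass $\omega=2|\cA|p$ satisfies
\[
16^{-d}\eta^\gamma\le\omega\le\eta^\gamma/2.
\]
Let $F$ be the union of the slabs $z+\eta((3/4,1]\times(0,1]^{d-1})$ over all cells of $\cP_\eta$ in the unit cube. Give $\mu$ the density $4(1-\omega)\ge2$ on $F$, and density zero outside $F$ and the sites.

Let $M'\in\{2,M\}$ and assign a label $\theta_B\le M'$ to each site $B$. Put
\[
g_B(x)=\varepsilon\Big(1-\frac{16}{\eta}\operatorname{dist}_\infty(x,B)\Big)_+,\qquad
P_k=\frac1{M'}+\sum_Bg_B\Big(\I_{\{k=\theta_B\}}-\frac1{M'}\Big)\quad(k\le M'),
\]
and $P_k=0$ for $k>M'$. The sets $\{g_B>0\}$ are disjoint and do not meet $F$. Hence the $P_k$ are $C$-Lipschitz probabilities, and in the binary case $m$ is $C$-Lipschitz too. We have $\Delta=\varepsilon$ on the sites and $\Delta\in\{0,1/2\}$ on $F$.

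\emph{Membership in the class.} Condition (\ref{dim}) is clear, and
\[
\mu\{0<\Delta\le t\}\le\eta^\gamma\I_{\{t\ge\varepsilon\}}+\I_{\{t\ge1/2\}}\lesssim t^\gamma.
\]
Let $h\in\cH$. On $F$ we have $f_h\ge1/2$. On the sites, $f_h=\varphi$ if $h\le\eta/8$, $f_h\ge p/\eta^d$ if $\eta/8\le h\le\eta$, and $f_h\ge1/2$ if $h\ge\eta$. Thus $f_h\ge8^{-d}\varphi$ on the sites, and (\ref{id}) yields
\begin{equation}\label{member}
G_h(t)\le8^d\eta^\gamma\varphi^{-s}\I_{\{t\ge8^{-d}\varphi^s\varepsilon\}}+2\I_{\{t\ge1/4\}}\lesssim t^\kappa.
\end{equation}
These constants do not involve $K$. For $t\le1$, the same bounds hold with the original, possibly smaller, exponents. For $t>1$, (\ref{mar}) is trivial, and H\"older's inequality gives
\[
G_h(t)\le h^{sd}\sum_{A:\,\mu(A)>0}\mu(A)^{1-s}\le2^d\quad\text{for every real }h\in(0,1].
\]
The family therefore lies in the class when $K\ge K_0$.

\emph{Real bandwidths.} Let $s=1/2$, $\kappa\le1$, $t\le1$ and $h\in(0,1]$. The set $F$ contributes to $G_h(t)$ only through cells with $\sqrt{f_h}\le2t$, so it contributes at most $2^{d+1}t$.

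If $h\ge8\eta$, a cell meeting a site intersects the unit cube in a box with sides at least $h/2$. This box contains whole cells of $\cP_\eta$ of total volume at least $(h/4)^d$. Hence $f_h\ge4^{-d}/2\ge8^{-d}\varphi$ on the sites, and their contribution is bounded as in (\ref{member}).

If $h<8\eta$, the cells meeting the sites have total volume at most $2|\cA|(17\eta)^d\lesssim\eta^v$. In each such cell, the sites have mass at most $h^d\min\{\varphi,f_h\}$ and count only if $\sqrt{f_h}\le t/\varepsilon$. By (\ref{id}) and $\kappa\le1$, their total contribution is at most a constant times
\[
\eta^v\min\{\sqrt\varphi,t/\varepsilon\}\le\eta^\gamma\varphi^{-1/2}\big(t/(\varepsilon\sqrt\varphi)\big)^\kappa\lesssim t^\kappa.
\]

\emph{Assouad's argument.} Take $M'=2$, call the two labels $\pm1$, and set $\theta_{B_A^\pm}=\pm\sigma_A$ for $\sigma\in\{-1,1\}^{\cA}$. Suppose that flipping $\sigma_A$ changes the law of the available data by at most $I_A$ in Kullback--Leibler divergence, for every $\sigma$. For any rule, the losses on the two sites of $A$ under the two values of $\sigma_A$ sum to at least $2p\varepsilon$. By Pinsker's inequality, the excess risk averaged over $\sigma$ is at least $p\varepsilon\sum_A(1-\sqrt{I_A/2})$. Jensen's inequality then shows that
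\begin{equation}\label{ass}
\frac1{|\cA|}\sum_{A\in\cA}I_A\le\frac12
\quad\Longrightarrow\quad
\max_\sigma\big(\E L(D_n)-L^*\big)\ge\frac{\omega\varepsilon}4\gtrsim\eta^{1+\gamma}.
\end{equation}
For observable data we can take
\[
I_A=2np\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le6np\varepsilon^2\le\frac n2\,\eta^{b+d+2}.
\]
Choose the largest $\eta\in\cH$ with $\eta\le\min\{1/2,n^{-\rho/(1+\gamma)}\}$. Then $I_A\le1/2$ by (\ref{id}), and (\ref{ass}) completes the proof.
\end{proof}

\begin{proof}[Proof of (c)]
The first two steps hold for both values of $s$. Since $v>d_a\ge1$, we have $\kappa>1$ if $s=1/2$, and $\kappa>0$ if $s=1$. In both cases $u=s(1+\kappa)-1>0$.

Discard the null set of points lying in a dyadic cube of measure zero. Let $\Delta(x)=\varepsilon>0$, and choose $k$ with $r(x,k)=\varepsilon$. Take the largest $h\in\cH$ with $h\le\varepsilon/(4C)$. As $r(\cdot,k)$ is $2C$-Lipschitz, it lies in $[\varepsilon/2,3\varepsilon/2]$ on $A_h(x)$. Hence $0<\Delta\le2\varepsilon$ on that cell. With $f=f_h(x)$, conditions (\ref{mar}) and (\ref{com}) give
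\[
fh^{d_a}\lesssim\varepsilon^\gamma,\qquad h^{d_a}\lesssim f^u\varepsilon^\kappa.
\]
Since $h$ is of order $\varepsilon$, eliminating $f$ yields
\[
1\lesssim\varepsilon^{u(\gamma-d_a)+\kappa-d_a}=\varepsilon^{s(1+\kappa)(v-d_a)}.
\]
Thus $\varepsilon\ge\varepsilon_0$ for a constant $\varepsilon_0>0$.

Now fix the largest $h\in\cH$ with $h\le\varepsilon_0/(4C)$. If $\Delta(x)>0$, then again $\Delta>0$ on $A_h(x)$, and (\ref{com}) gives $f_h(x)^u\gtrsim h^{d_a}$. Hence $\mu(A_h(x))\ge p_0$ for a constant $p_0>0$. Consider the vector with coordinates $n^{-1}\sum_i\I_{\{X_i\in A_h(x),Y_i=k\}}$. In its expectation, a Bayes label at $x$ exceeds every non-Bayes label by at least $p_0\varepsilon_0/2$.

A positive loss at $x$ therefore requires a deviation of at least $p_0\varepsilon_0/4$ in some coordinate. By (\ref{mcd}), this has probability $O(e^{-cn})$.
\end{proof}

No constant above depends on $M$, so Theorem \ref{t:multi} is proved as well.

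\subsection{Proof of Proposition \ref{p:conj}}\label{a:conj}

\begin{proof}
For even $j\ge2$, put $I_j=(2^{-j},2^{1-j}]$ and $\varepsilon_j=2^{-j^2}$. Let $m=\varepsilon_j$ on $I_j$, interpolate linearly between these intervals, and let $m=\varepsilon_2$ on $(1/2,1]$. The slopes are at most $2^{j+1}\varepsilon_j\le1/2$.

Choose intervals $E_j\subseteq I_j$ of length $2^{-j}\varepsilon_j^\gamma$. Let $f$ equal a normalising constant $a\ge1$ on their union, and zero elsewhere. The integral in the proposition equals
\[
\sqrt a\sum_{j:\,\sqrt a\,\varepsilon_j\le t}2^{-j}\varepsilon_j^\gamma\le\sqrt a\,t^\gamma.
\]
For $h=2^{-j}$, the interval $I_j$ is a cell on which $f_h=a\varepsilon_j^\gamma$. At $t_j=\sqrt a\,\varepsilon_j^{1+\gamma/2}$ we get
\[
G_h(t_j)\ge\sqrt a\,2^{-j}\varepsilon_j^{\gamma/2}.
\]
If $\kappa(1+\gamma/2)>\gamma/2$, then $G_h(t_j)/t_j^\kappa\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{t:priv}}\label{a:priv}

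Put $\Lambda=\log_2M$. Let $\bar\zeta_1,\dots,\bar\zeta_M$ each be an average of $\ell\ge\Lambda$ independent Laplace variables. For $|\lambda|\le\ell/2$,
\begin{equation}\label{mgf}
\E e^{\lambda\bar\zeta_k}=(1-\lambda^2/\ell^2)^{-\ell}\le e^{2\lambda^2/\ell}.
\end{equation}
With $\lambda=\sqrt{\ell\Lambda}/2$, this gives $\E\exp(\lambda\max_k|\bar\zeta_k|)\le2Me^{\Lambda/2}\le7^\Lambda$. By Jensen's inequality,
\begin{equation}\label{lap}
\E\exp\Big(\tfrac12\sqrt{\ell/\Lambda}\,\max_k|\bar\zeta_k|\Big)\le7.
\end{equation}

Suppose that $\ell\ge\Lambda$ individuals report $w\I_{\{X_i\in A,Y_i=k\}}$ plus Laplace noise of scale at most $4/\alpha$, where $0<w\le1$. For $x\in A$, the mean of coordinate $k$ is within $w\mu(A)Ch_A$ of $w\mu(A)P_k(x)$. The average report deviates from its mean by at most $W/\sqrt\ell+(4/\alpha)\max_k|\bar\zeta_k|$. By (\ref{mcd}) and (\ref{lap}), the maximising label $\hat k$ satisfies
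\begin{equation}\label{pvote}
r(x,\hat k)\le2Ch_A+\frac{\xi}{w\mu(A)}\sqrt{\frac{\Lambda}{\ell\alpha^2}},\qquad\xi\text{ light}.
\end{equation}

\begin{proof}[Proof of (a) and (c)]
Since $N\ge1$, we have $n\ge\Lambda$. Part (a) follows from (\ref{pvote}) with $\ell=n$ and $w=1$, together with Lemma \ref{l:int} for $s=1$ and $\tau=N^{-1/2}$.

For (c), use the proof of Theorem \ref{t:main}(c). A positive loss now requires either the sampling error or the averaged noise to reach $p_0\varepsilon_0/8$ in some coordinate. The first event has probability $O(e^{-cn})$. By (\ref{mgf}) and Chernoff's bound, the second has probability at most $2Me^{-cn\alpha^2}\le(4e^{-cN})^\Lambda$. This is at most $4e^{-cN}$ for large $N$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $Q$ be an $\alpha$-LDP channel, and let $Q^0$ be its output law at one fixed input. The densities $q(z\mid x,y)$ with respect to $Q^0$ can be chosen in $[e^{-\alpha},e^\alpha]$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives, for input laws $P$ and $P'$,
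\begin{equation}\label{chi}
\mathrm{KL}(QP\,\|\,QP')\le3\int\Big(\int q(z\mid\cdot)\,d(P-P')\Big)^2Q^0(dz).
\end{equation}

Use the family of Appendix \ref{a:main} with $s=1$, $M'=M$, and the largest $\eta\in\cH$ satisfying $\eta\le\min\{1/2,N^{-\rho/(1+\gamma)}\}$. Changing one label $\theta_B$ changes the law of $(X,Y)$ by $2p\varepsilon$ in $L_1$ norm. Since $|q-1|\le2\alpha$, the right side of (\ref{chi}) is then at most $48\alpha^2p^2\varepsilon^2$. This holds for every history of earlier reports. By the chain rule and (\ref{id}), the divergence between the laws of $(Z_1,\dots,Z_n)$ is at most
\[
48n\alpha^2p^2\varepsilon^2\le\tfrac14\Lambda N\eta^{2(b+d)+2}\le\Lambda/4.
\]

Draw the labels $\theta_B$ independently and uniformly. Given all the other labels, the mutual information between $\theta_B$ and the reports is at most $\Lambda/4$. If an estimator recovered $\theta_B$ with probability at least $0.9$, Fano's inequality would make this information at least $0.9\log M-0.33>\Lambda/4$. So every estimator errs with probability at least $0.1$.

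Apply this to the value of $D_n$ at an independent uniform point of $B$, and sum over the sites. The average excess risk is at least $\omega\varepsilon/10\gtrsim N^{-\rho}$.
\end{proof}

\subsection{Proof of Theorem \ref{t:adapt}}\label{a:adapt}

\begin{proof}[Proof of (a)]
We treat both mechanisms together, each with its own $\tau$. Define
\[
\xi_0=\max_A|\tilde\mu(A)-\mu(A)|\sqrt{h_A}/\tau,
\]
where $A$ ranges over the cubes reported by the first half. Since $\tau\ge(n\alpha^2)^{-1/2}$, inequality (\ref{mcd}) and inequality (\ref{lap}) with $\Lambda=1$ give
\[
\PP\{|\tilde\mu(A)-\mu(A)|>uj^2\tau\}\le ce^{-u/c}\quad\text{if }h_A=2^{-j}.
\]
Therefore
\[
\PP\{\xi_0>u\}\le c\sum_{j\ge1}2^{jd}\exp\big(-u2^{j/2}/(cj^2)\big).
\]
As $2^{j/2}/j^2\gtrsim j$, this decays exponentially for large $u$. Hence $\xi_0$ is light.

Fix $h\in\cH$ and $x$ with $p=\mu(A_h(x))>0$. Write $\widehat A=\widehat A(x)$, let $\hat h$ be its side, and let $R$ be the loss at $x$. Condition on the reports of the first half and apply (\ref{pvote}). With two rounds, $\ell\ge n/2$. With one round, $\ell\gtrsim n/\log N$ and the weight is $1\ge w(\widehat A)$. In both cases $\ell\ge\Lambda$ for $N\ge N_0$, and
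\begin{equation}\label{R}
R\le2C\hat h+\frac{\xi\tau}{w(\widehat A)\mu(\widehat A)},\qquad\xi\text{ light}.
\end{equation}

Let $B$ be a smallest cube of $\cT$ inside $\widehat A$, so that $h_B=w(\widehat A)\hat h$. If $B$ is the unit cube, then $R\le1=\hat h$. Otherwise $B$ passed the inclusion test, and
\[
\mu(\widehat A)\ge\mu(B)\ge\frac\tau{h_B}\big(1-\xi_0\sqrt{h_B}\big).
\]
If $\xi_0\sqrt{h_B}\le1/2$, then (\ref{R}) gives $R\le(2C+2\xi)\hat h$. If not, then $R\le1\le4\xi_0^2\hat h$. In every case,
\[
R\le(1+2C+2\xi+4\xi_0^2)\,\hat h.
\]

It remains to bound $\hat h$. If $\hat h>\max\{h,2^{-J}\}$, then the child $A'=A_{\hat h/2}(x)$ contains $A_h(x)$ and failed the test. Thus $p\le\mu(A')\le2(1+\xi_0)\tau/\hat h$. Since $2^{-J}<2\tau\le2\tau/p$, we always have
\[
\hat h\le h+2(1+\xi_0)\tau/p.
\]
Lemma \ref{l:int} now applies with $s=1$, for every $h\in\cH$. Taking $h$ of order $\tau^{2\rho/(1+\gamma)}$ gives excess risk $O(\tau^{2\rho})$.
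\end{proof}

\begin{proof}[Proof of (b)]
Here $N=n\alpha^2$, and the labels are $\pm1$. For each dyadic cube $A$ whose side is a power of $1/8$, put $\psi_A=\I_{B_A^+}-\I_{B_A^-}$, with $B_A^\pm$ as in Appendix \ref{a:main}. These functions are orthogonal in $L_2((0,1]^d)$. Indeed, those of one level have disjoint supports. A finer one has integral zero, and a coarser one is constant on its support.

For individual $i$, take $q_i$ and $Q_i^0$ as in (\ref{chi}). Put $u_{i,z}(x)=q_i(z\mid x,1)-q_i(z\mid x,-1)$, so that $|u_{i,z}|\le3\alpha$. Define
\[
T_A=\sum_{i=1}^n\int\frac{\langle u_{i,z},\psi_A\rangle^2}{\|\psi_A\|_2^2}\,Q_i^0(dz),\qquad
T(\eta)=\sum_{A:\,h_A=\eta}T_A.
\]
Bessel's inequality gives
\begin{equation}\label{bessel}
\sum_{j\ge1}T(8^{-j})\le9N.
\end{equation}

Let $N'=c_1N/\log N$, with $c_1$ fixed below, and take $N_0$ so large that $N'\ge\sqrt N>1$. For $\kappa\in I$, let $\eta(\kappa)$ be the largest power of $1/8$ not exceeding $(N')^{-\rho/(1+\gamma)}$. On $I$, the derivative $\partial\rho/\partial\kappa=2\rho^2/(1+\kappa)^2$ is bounded away from zero. Hence $\eta(\kappa)$ takes each value on a set of length at most $c_2/\log N$, where $c_2$ does not depend on $c_1$. By (\ref{bessel}),
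\[
\int_IT(\eta(\kappa))\,d\kappa\le9c_2N/\log N.
\]
Set $c_1=18c_2/|I|$. By Markov's inequality, $T(\eta(\kappa))\le N'$ on a set of measure at least $|I|/2$.

Fix such a $\kappa$, and use the binary family of Appendix \ref{a:main} with $s=1$ and $\eta=\eta(\kappa)$. Its constants are uniform over $I$. Among the $(2\eta)^{-d}$ available cells, let $\cA$ consist of those with the smallest $T_A$. The average of $T_A$ over $\cA$ is then at most $(2\eta)^dN'$.

Flipping $\sigma_A$ changes the joint density of $(X,Y)$ by $\pm\varphi\varepsilon y\psi_A(x)$. The reports are independent, so by (\ref{chi}) we may take $I_A=3\varphi^2\varepsilon^2\|\psi_A\|_2^2T_A$. Using $\|\psi_A\|_2^2=2(\eta/8)^d$ and (\ref{id}), we obtain
\[
\frac1{|\cA|}\sum_{A\in\cA}I_A\le\tfrac12N'\eta^{2(b+d)+2}\le\tfrac12.
\]
By (\ref{ass}), the maximal excess risk is at least a constant times $\eta^{1+\gamma}\gtrsim(N/\log N)^{-\rho}$.
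\end{proof}

\end{document}
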